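# Noise Sensitivity of the Peeling Algorithm for Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance evolution describes one run of the peeling algorithm. We study two runs on the same code, where the second erasure pattern is obtained by redrawing each position of the first with probability $\eta$. For random $(b,d)$-regular LDPC codes with fixed $b,d\ge3$, we give the limiting correlation of the two failure points in closed form. At the threshold, the limiting probability that exactly one run fails is asymptotic to an explicit constant times $\eta^{1/4}$ as $\eta\to0$. For an MDS code the exponent is $1/2$. We also let $\eta$ depend on the blocklength $n$. On the ensemble average, the distance between the two failure points has order $\min\{\eta,\eta^{1/4}n^{-1/2}\}$, uniformly in $\eta$.

## I. Introduction

Low-density parity-check (LDPC) codes [1] can be decoded on the binary erasure channel by the peeling algorithm (PA) of Luby et al. [2]. Amraoui et al. [3] proved that the average block erasure probability follows a Gaussian curve near the threshold. The width of this curve is given by the covariance evolution, which Nozaki, Kasai and Sakaniwa solved analytically for regular [4] and irregular [5] ensembles. Amraoui, Montanari and Urbanke [6] derived the same width from the variance of the belief propagation (BP) messages. Dembo and Montanari [7] established the first correction to the Gaussian curve for Poisson ensembles.

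These results concern a single erasure pattern. The variance in [4] is larger than that of the erasure rate, so the positions of the erasures matter as well as their number. How many positions must be redrawn to change the outcome of the decoding?

This is a question of noise sensitivity in the sense of Benjamini, Kalai and Schramm [8]. The failure of an MDS code is a majority-type function, and redrawing a fraction $\eta$ of the positions changes it with probability of order $\sqrt\eta$. Peres [9] proved an upper bound of this order for all weighted majorities. The closest work known to us is by Bartha and Pete [10]. They showed that bootstrap percolation on random regular graphs, a process similar to PA, is not noise sensitive. Lubetzky and Peled [11] studied noise sensitivity at the birth of the giant component. We know of no earlier determination of the correlation or the exponent for PA.

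In this paper, we determine both for regular ensembles. The exponent is $1/4$, and it holds down to $\eta$ of order $n^{-2/3}$. The proofs use three ideas from earlier work: the sum over paths of [6], the random marks of Janson and Luczak [12], and the comparison of a parabola with noise used by Kim and Pollard [13].

## II. Peeling Algorithm and Scaling Parameter

In this section, we fix the notation and recall the scaling law.

Fix $b,d\ge3$. The graph $G$ has $n$ variable nodes of degree $b$, and its check nodes have degree $d$. Its $\xi=bn$ edges form a uniform matching of the sockets. Multiple edges count with multiplicity. In a residual graph, $r_j$ is the number of edges at check nodes of degree $j$.

We write $\tilde x:=1-x$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $b,d$. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $n\to\infty$.

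Give the variable nodes independent uniform *labels* $U_v\in[0,1]$. The pattern $\omega(\epsilon)$ erases $v$ if $U_v\le\epsilon$. PA halts at the largest stopping set $H(\epsilon)$ contained in the erased set. Define
$$T_N:=\min\{\epsilon:|H(\epsilon)|\ge N\},\qquad T:=T_1 .$$
We call $T$ the *failure point*, because decoding fails if and only if $T\le\epsilon$.

Let
$$\varphi(x):=x(1-\tilde x^{d-1}),\quad f(\nu):=b\log\varphi^{-1}(\nu),\quad g(\nu):=f(\nu)-(b-1)\log\nu .$$
The derivative of $g(\varphi(x))$ with respect to $\log x$ is $1-(b-1)(d-1)/\sum_{j=0}^{d-2}\tilde x^{-j}$. It increases from $2-b$ to $1$ and has a simple zero $x^*$. Put
$$y^*:=1-(\tilde x^*)^{d-1},\qquad \nu^*:=x^*y^*,\qquad \epsilon^*:=e^{g(\nu^*)}=x^*/(y^*)^{b-1}.$$
Then $\epsilon^*<1$ is the threshold, and $y^*=(b-1)(d-1)x^*(\tilde x^*)^{d-2}$.

The density evolution map at the threshold is $\psi(y):=1-\tilde x^{d-1}$, where $x=\epsilon^*y^{b-1}$. It satisfies $(b-1)\log(y/\psi(y))=g(\varphi(x))-g(\nu^*)$. Hence, for $\nu$ and $x$ in a fixed compact subset of $(0,1]$,
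$$g'(\nu)\asymp\nu-\nu^*,\qquad y-\psi(y)\asymp(y-y^*)^2. \tag{1}$$

The scaling law [3], [4] says that $\sqrt n(T-\epsilon^*)$ is asymptotically normal with mean zero and variance
$$\alpha^2=(\epsilon^*)^2\,\frac{b-1}{b}\Bigl(\frac1{x^*}-\frac1{y^*}\Bigr). \tag{2}$$

Now redraw each label independently with probability $\eta$, keeping $G$. This gives patterns $\omega'(\epsilon)$ and a failure point $T'$. Let $F$ be the indicator of decoding failure on $G$. We define
$$\mathrm{NS}_G(\epsilon,\eta):=\mathbb P\bigl[F(\omega(\epsilon))\ne F(\omega'(\epsilon))\mid G\bigr],$$
$$\Delta(\eta):=\mathbb E|T-T'|=\int_0^1\mathbb E\,\mathrm{NS}_G(\epsilon,\eta)\,\mathrm d\epsilon. \tag{3}$$

## III. Correlation of Two Decodings

For $q\in[(x^*)^2,x^*]$, let
$$p(q):=2y^*-1+(1-2x^*+q)^{d-1},\qquad Q(q):=\epsilon^*p(q)^{b-1}.$$
The function $Q$ is increasing and strictly convex. It satisfies $Q((x^*)^2)=(x^*)^2/\epsilon^*$, $Q(x^*)=x^*$ and $Q'(x^*)=1$. For $0<\eta\le1$, the map $(1-\eta\tilde\epsilon^*)Q$ is therefore a contraction of this interval. Define $q,s,t$ by
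$$q=(1-\eta\tilde\epsilon^*)Q(q),\quad s:=(1-\eta\tilde\epsilon^*)\Bigl(\frac{p(q)}{y^*}\Bigr)^{b-2},\quad t:=\Bigl(\frac{1-2x^*+q}{\tilde x^*}\Bigr)^{d-2}. \tag{4}$$

The following two theorems are proved in Sections III-C to III-E.

**Theorem 1.** Fix $b,d\ge3$ and $\eta\in(0,1]$. As $n\to\infty$, the conditional law of $\sqrt n\,(T-\epsilon^*,T'-\epsilon^*)$ given $G$ converges weakly, in probability, to a centered normal law. Both variances equal $\alpha^2$, and the correlation coefficient is
$$\rho(\eta)=1-\frac{(1-s)(1-t)}{(y^*-x^*)(1-st)}. \tag{5}$$

**Theorem 2.** Fix $b,d\ge3$. There are $c,C,n_0$ such that, for all $n\ge n_0$ and all $\eta\in(0,1]$,
$$c\min\{\eta,\eta^{1/4}n^{-1/2}\}\le\mathbb E|T-T'|\le C\min\{\eta,\eta^{1/4}n^{-1/2}\}. \tag{6}$$
The expectation is over the graph and the labels.

### A. Noise sensitivity exponent

**Corollary 1.** Fix $b,d\ge3$. For fixed $\eta\in(0,1]$, we have $\mathrm{NS}_G(\epsilon^*,\eta)\to\pi^{-1}\arccos\rho(\eta)$ in probability. As $\eta\to0$, this limit is asymptotic to $\kappa\eta^{1/4}$, where
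$$\kappa^2=\frac{2\beta_1\beta_2\sqrt{2x^*\tilde\epsilon^*}}{\pi^2(y^*-x^*)(\beta_1+\beta_2)^{3/2}},\qquad \beta_1:=\frac{b-2}{(b-1)x^*},\quad\beta_2:=\frac{d-2}{\tilde x^*}.$$

*Proof.* Two centered jointly normal variables with correlation $\rho$ have different signs with probability $\pi^{-1}\arccos\rho$. This gives the first claim.

Put $\delta:=x^*-q$. Equation (4) reads $Q(q)-q=\eta\tilde\epsilon^*Q(q)$, so strict convexity gives $\delta\to0$. Since $Q''(x^*)=\beta_1+\beta_2$, we get $\delta^2\sim2x^*\tilde\epsilon^*\eta/(\beta_1+\beta_2)$. Moreover, $1-s\sim\beta_1\delta$ and $1-t\sim\beta_2\delta$. Substitute these into (5) and use $\arccos\rho\sim\sqrt{2(1-\rho)}$. ∎

### B. Example

For the $(3,6)$-regular ensemble, $\epsilon^*\approx0.42944$, $x^*\approx0.26057$, $y^*\approx0.77895$ and $\kappa\approx0.334$. For $\eta=0.01$, we obtain $\rho\approx0.941$. Redrawing one percent of the positions of a long code at its threshold thus changes the outcome with probability about $0.110$. A long MDS code has correlation $1-\eta$, and the corresponding probability is about $0.045$.

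### C. Preliminaries for the proofs

*1) Small stopping sets.* Reveal the edges of $k\le n/2$ variable nodes in turn. If these nodes form a stopping set, at least $j=\lceil bk/2\rceil$ edges hit a check node that was hit before. So the expected number of stopping sets of size $k$ is at most
$$\binom nk2^{bk}(2dk/n)^j\le C^k(k/n)^{j-k}.$$
Summing over $k$, we can fix $\gamma\in(0,\nu^*/2)$ such that $G$ has a nonempty stopping set smaller than $\gamma n$ with probability $O(1/n)$. Put $N^*:=\lceil n\nu^*\rceil$.

*2) Two forms of the noise.* Let $\hat F(S)$ be the Fourier coefficients of $F$ in the orthonormal product basis for erasure probability $\epsilon$. The standard noise formula [14, Ch. 8] is
$$\mathrm{NS}_G(\epsilon,\eta)=2\sum_S\hat F(S)^2\{1-(1-\eta)^{|S|}\}. \tag{7}$$

Next put $\epsilon^+:=\epsilon/(1-\eta\tilde\epsilon)$. Let $\mathcal G_\epsilon$ be generated by $G$ and the variables $\max\{U_v,\epsilon^+\}$. Two copies of $\omega(\epsilon)$ that are conditionally independent given $\mathcal G_\epsilon$ both erase a given node with probability $\epsilon^2/\epsilon^+=\epsilon(1-\eta\tilde\epsilon)$. They therefore have the same joint law as $(\omega(\epsilon),\omega'(\epsilon))$.

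*3) Removal process.* We remove the variable nodes one at a time and reveal an edge only when it is removed. *Step $N$* is the step that begins with $N$ nodes. The check nodes of degree one are kept in a first-in first-out queue.

A *peeling step* removes the neighbor of the first check node in the queue. A *channel step* removes a node chosen according to the labels. The other $b-1$ edges of the node, or all $b$ in a channel step, are then matched to uniformly drawn unmatched check sockets.

As in [12], we realize the draws by giving the check sockets independent uniform *marks* in $[0,1]$. We always draw the unmatched socket with the largest mark. Let $X_N$ be the last mark drawn before step $N$, with $X_n=1$.

Let $B_j(x)$ be $j$ times the number of check nodes with exactly $j$ marks below $x$, and let $B:=\sum_{j\ge2}B_j$. A socket with mark below $X_N$ can have been matched only as the last socket of its check node. Hence, at the start of step $N$,
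$$r_j=B_j(X_N)\quad(j\ge2),\qquad r_1=bN-B(X_N). \tag{8}$$
We have $\mathbb EB_j(x)=\xi\binom{d-1}{j-1}x^j\tilde x^{d-j}$ and $\mathbb EB(x)=\xi\varphi(x)$. Put $\mathcal E(x):=B(x)/\xi-\varphi(x)$.

We use two schedules.

- **Schedule A** decodes one pattern. Channel steps remove the received nodes and leave $N^{(0)}$ nodes. Peeling steps follow until PA halts. Put $\theta_N:=\max\{N,N^{(0)}\}/n$.
- **Schedule B** makes a peeling step if $r_1>0$, and otherwise removes the node with the largest label. It passes through every $H(\epsilon)$. The label removed in the latest channel step, up to and including step $N$, is $T_N$. Put $\theta_N:=T_{N+1}$, with $T_{n+1}:=1$.

Given the past, a draw among $k$ sockets lowers $\log X$ by an exponential variable of mean $1/k$. Likewise, a channel step of Schedule B lowers $\log\theta$ by an exponential variable of mean $1/N$. Define, for $N\ge\gamma n$,
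$$M_N:=b\log X_N-(b-1)\log(N/n)-\log\theta_N, \tag{9}$$
and keep it constant after Schedule A halts. In both schedules and both kinds of steps, the terms of order $1/N$ in the mean increment cancel. The increments of $M$ thus have conditional mean and variance $O(n^{-2})$.

Each $B_j$ is a linear combination of empirical distribution functions of order statistics of $d$ marks, and these order statistics have bounded densities. We apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to them, given the number of points in an interval, and Doob's inequality to $M$. For $1/n\le h\le1$, this gives
$$\Bigl\|\sup_{|x-x^*|\le h}|\mathcal E(x)-\mathcal E(x^*)|\Bigr\|_2+\Bigl\|\max_{|N/n-\nu^*|\le h}|M_N-M_{N^*}|\Bigr\|_2\le C\sqrt{h/n}. \tag{10}$$
In the same way, $\sup|\mathcal E|$ and $\max|M|$ have $L^2$ norm $O(n^{-1/2})$.

### D. Proof of Theorem 1

We first show that a large but fixed number of rounds predicts the outcome of PA. We then compute the covariance after that many rounds.

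*1) Density evolution at the threshold.* Let $y_0=1$, $y_{m+1}=\psi(y_m)$ and $x_m=\epsilon^*y_m^{b-1}$. Put
$$\lambda_m:=(b-1)\epsilon^*y_m^{b-2},\qquad\mu_m:=(d-1)\tilde x_m^{d-2}.$$
Then $\psi'(y_m)=\lambda_m\mu_m$. By (1), $y_m\downarrow y^*$ and $y_m-y^*\asymp1/(m+1)$. Hence $\lambda_m\to\lambda:=(b-1)x^*/y^*$ and $\mu_m\uparrow\mu:=1/\lambda$.

By the mean value theorem,
$$\frac{y_{i+1}-y_{i+2}}{y_i-y_{i+1}}=\psi'(y_i)\,e^{O(y_i-y_{i+1})}.$$
Multiplying these equations and using (1), we get
$$\prod_{i=m}^{\ell-1}\lambda_i\mu_i\asymp\Bigl(\frac{m+1}{\ell+1}\Bigr)^2. \tag{11}$$

For a given $\ell$, put $\pi_m:=\prod_{i=m+1}^{\ell-1}\lambda_i\mu_i$ and $\Pi_\ell:=\sum_{m=0}^{\ell-1}\pi_m\asymp\ell$. The expected fraction of nodes left after $\ell$ rounds tends to $\nu_\ell:=\epsilon^*y_\ell^b$. The derivative of this limit with respect to the erasure probability is
$$\dot\nu_\ell=y_\ell^b+bx_\ell\sum_{m=0}^{\ell-1}\pi_m\mu_my_m^{b-1}\sim\frac{b(x^*)^2\mu}{\epsilon^*}\,\Pi_\ell. \tag{12}$$

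*2) Reduction to finitely many rounds.* Fix $z$ and let $\epsilon=\epsilon^*+z/\sqrt n$. A *round* removes all neighbors of the current check nodes of degree one. Let $N^{(\ell)}$ be the number of nodes left after $\ell$ rounds, and put
$$S_\ell:=\frac{N^{(\ell)}-n\nu_\ell}{\dot\nu_\ell\sqrt n}.$$

**Lemma 1.** For every $\delta>0$,
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\bigl(\mathbb P[T\le\epsilon,\ S_\ell<-\delta]+\mathbb P[T>\epsilon,\ S_\ell>\delta]\bigr)=0.$$

*Proof.* Use Schedule A, which completes the rounds in order. For each $N\in[\gamma n,N^{(0)}]$ that it reaches, define $y,x,R_N$ by
$$N=n\epsilon^*y^b,\qquad x=\epsilon^*y^{b-1},\qquad y\Bigl(1-\frac{r_1}{bN}\Bigr)=\psi(y)+\frac{R_N}{\sqrt n}.$$
By (8), the left side of the last equation is $B(X_N)/(\xi x)$, while $\psi(y)=\varphi(x)/x$. By (9), $b\log(X_N/x)=M_N+\log(N^{(0)}/(n\epsilon^*))$. Hence, uniformly in $N$,
$$R_N=\sqrt n\,\Bigl\{\frac{\mathcal E(X_N)}x+\frac{\varphi'(x)}b\Bigl(M_N+\log\frac{N^{(0)}}{n\epsilon^*}\Bigr)\Bigr\}+o_P(1).$$

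Let $R$ be the main term with $X_N$ and $x$ replaced by $x^*$, and $M_N$ by $M_{N^*}$. The variable $\max_N|R_N|$ is tight. For fixed $h$, (10) gives
$$\max_{|N/n-\nu^*|\le h}|R_N-R|\le\Omega_h+o_P(1),\qquad\|\Omega_h\|_2\le C\sqrt h. \tag{13}$$

If PA fails, then apart from probability $O(1/n)$ it halts at some $N\ge\gamma n$. There $R_N=\sqrt n(y-\psi(y))\ge0$. Tightness and (1) force $y=y^*+o_P(1)$, so $R\ge-o_P(1)$ by (13). If PA succeeds, then $r_1>0$ at $N^*$, so $R\le o_P(1)$. It remains to compare $R$ with $S_\ell$.

In a round that starts with $N\ge\gamma n$ nodes, the check nodes of degree one hit a uniform set of $r_1$ variable sockets. The number of surviving nodes has conditional mean $N(1-r_1/(bN))^b+O(1)$. Its conditional variance is at most $r_1$, because the events that different nodes are hit are negatively correlated.

Put $e_m:=\sqrt n\{(N^{(m)}/(n\epsilon^*))^{1/b}-y_m\}$. By induction on $m$, the variable $e_m$ is tight and
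$$e_{m+1}=\psi'(y_m)e_m+R+\chi_m+o_P(1),\qquad\limsup_n\|\chi_m\|_2\le\frac C{\sqrt{m+1}}.$$
Here $\chi_m$ has two parts. The first is $R_{N^{(m)}}-R$, which is bounded by (13) with $h=C/(m+1)$. The second is the fluctuation of the round, for which $r_1/n\le C(m+1)^{-2}+o_P(1)$.

Solving the recursion, we obtain
$$e_\ell=\sum_{m<\ell}\pi_m(R+\chi_m)+O(\ell^{-2})e_0+o_P(1).$$
By (11), $e_\ell/\Pi_\ell-R$ is $o_P(1)$ plus a term of $L^2$ norm $O(\ell^{-1/2})$. Finally, $S_\ell=bx_\ell e_\ell/\dot\nu_\ell+o_P(1)$, and $bx_\ell\Pi_\ell/\dot\nu_\ell$ has a positive limit by (12). ∎

*3) Covariance on the tree.* Consider the infinite $(b,d)$-regular tree with the patterns $\omega(\epsilon^*)$ and $\omega'(\epsilon^*)$. Let $\sigma_v$ and $\sigma_v'$ indicate that $v$ survives $\ell$ rounds in the respective pattern. Equivalently, BP leaves $v$ erased after $\ell$ iterations [15]. For a root $v_0$, define
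$$V_\ell(\eta):=\sum_v\bigl(\mathbb E[\sigma_{v_0}\sigma_v]-\mathbb E[\sigma_{v_0}\sigma'_v]\bigr).$$
Only finitely many terms are nonzero.

**Lemma 2.** For fixed $\eta\in(0,1]$, $V_\ell(\eta)/\dot\nu_\ell^2\to\alpha^2(1-\rho(\eta))$ as $\ell\to\infty$.

*Proof.* At time $m$, a BP message from a check node is an erasure with probability $y_m$. A message from a variable node is an erasure with probability $x_m$.

Fix a path $v_0,w_1,v_1,\dots,w_k,v_k$, where the $w_i$ are check nodes. Consider only the messages that enter the path from outside. A variable node is *open at time $m$* if it is erased and all these messages to it are erasures at time $m$. A check node is open at time $m$ if none of these messages to it is an erasure. At negative times every node is closed. Different nodes of the path have independent states.

Inspect the path from $v_0$ in the first pattern, looking at $w_i$ and $v_i$ at time $\ell-i$. By the BP rules, $\sigma_{v_0}=1$ if and only if the first closed node is a check node or no node is closed. Let $E_i$ be the event that the first closed node is $w_i$. Define $E_j'$ in the same way for the second pattern, inspecting from $v_k$.

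There are $b(d-1)^k(b-1)^{k-1}$ paths. We account for them by giving weight $b$ to $v_0$, weight $d-1$ to each check node, and weight $b-1$ to each inner variable node.

The events that an inspection finds no closed node have total weighted probability $O(\Pi_\ell)=O(\ell)$. The term $v=v_0$ contributes $O(1)$. If $i<j$, then $E_i$ and $E_j'$ involve disjoint nodes. Their joint probability does not depend on $\eta$ and cancels in $V_\ell$. It remains to treat $i\ge j$.

Let $\lambda_{m,m'}$ be the weighted probability that an inner variable node is open at time $m$ in the first pattern and at time $m'$ in the second. Define $\mu_{m,m'}$ similarly for a check node. Change variables to
$$m=\ell-j,\qquad m'=\ell-(k+1-i),\qquad\tau=i-j.$$
The nodes before $w_j$ contribute $bx_\ell\pi_m$, and the nodes after $w_i$ contribute $x_\ell\pi_{m'}$.

If $\tau=0$, the common check node is closed in both patterns. It contributes $d-1-\mu_m-\mu_{m'}+\mu_{m,m'}$, with $\mu_{-1}:=0$. Only the last term depends on $\eta$, and it vanishes if $m$ or $m'$ is negative.

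If $\tau\ge1$, then $w_j$ is open only in the first pattern and $w_i$ is open only in the second. The nodes between them are open in both. Therefore
$$V_\ell(\eta)=bx_\ell^2\sum_{m,m'=0}^{\ell-1}\pi_m\pi_{m'}\{J_{m,m'}(0)-J_{m,m'}(\eta)\}+O(\ell), \tag{14}$$
where
$$J_{m,m'}(\eta):=\mu_{m,m'}+\sum_{\tau=1}^{\min(m,m')+1}(\mu_m-\mu_{m,m'-\tau})(\mu_{m'}-\mu_{m-\tau,m'})P_\tau,$$
$$P_\tau:=\prod_{u=0}^{\tau-1}\lambda_{m-u,\,m'-\tau+1+u}\prod_{u=1}^{\tau-1}\mu_{m-u,\,m'-\tau+u}.$$

Suppose first that $\eta>0$. The messages are monotone in time. So the probability that a message from a variable node is an erasure in both patterns converges as $m,m'\to\infty$. The limit lies in $[(x^*)^2,x^*]$, since the patterns are conditionally independent copies. By the BP rules it solves (4), so it equals $q$.

It follows that $\lambda_{m,m'}\to\lambda s$ and $\mu_{m,m'}\to\mu t$. Also $\lambda_{m,m'}\le(1-\eta\tilde\epsilon^*)\lambda_m$ and $\mu_{m,m'}\le\mu_m$, so (11) gives $P_\tau\le C(1-\eta\tilde\epsilon^*)^\tau$. Thus $J_{m,m'}(\eta)$ is bounded, and dominated convergence gives
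$$J_{m,m'}(\eta)\to\mu\Bigl\{t+\frac{s(1-t)^2}{1-st}\Bigr\}=\mu\Bigl\{1-\frac{(1-s)(1-t)}{1-st}\Bigr\}.$$

Suppose next that $\eta=0$. Then $\mu_{m,m'}=\mu_{\min(m,m')}$. The two differences in the sum lie in $[0,C/(m'-\tau+2)]$ and $[0,C/(m-\tau+2)]$, respectively. Bound $P_\tau$ by (11) in each pattern and take the geometric mean:
$$P_\tau\le C\,\frac{(m-\tau+2)(m'-\tau+2)}{(m+1)(m'+1)}.$$
The sum over $\tau$ is then at most $C/(\max(m,m')+1)$. So $J_{m,m'}(0)$ is bounded and tends to $\mu$.

From (11) and (14), we now have
$$\frac{V_\ell(\eta)}{\Pi_\ell^2}\to b(x^*)^2\mu\,\frac{(1-s)(1-t)}{1-st}.$$
The lemma follows from (12), (2) and $1/\mu=(b-1)x^*/y^*$. ∎

*4) Passage to the limit.* For $\eta=1$, we have $q=(x^*)^2$, $s=x^*/y^*$ and $t=\tilde y^*/\tilde x^*$. Hence $\rho(1)=0$.

Define $S_\ell'$ from $\omega'(\epsilon^*+z'/\sqrt n)$. For fixed $\ell$, the expected number of variable nodes with a cycle in their neighborhood of depth $6\ell+2$ is bounded. So the conditional mean of $(S_\ell,S_\ell')$ given $G$ tends in probability to $(z,z')$. The conditional variances tend to $V_\ell(1)/\dot\nu_\ell^2$, and the conditional covariance tends to $\{V_\ell(1)-V_\ell(\eta)\}/\dot\nu_\ell^2$.

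Given $G$, a linear combination of the two node counts is a sum of $n$ bounded variables whose dependency graph has bounded degree. Such a sum is asymptotically normal when its variance is of order $n$ [16]. Hence $(S_\ell,S_\ell')$ has a normal conditional limit.

By Lemma 2, the variance of this limit is bounded away from zero for large $\ell$, so $\limsup_n\mathbb P[|S_\ell|\le\delta]\le C\delta$. Together with Lemma 1, this shows that the events $\{\sqrt n(T-\epsilon^*)\le z\}$ and $\{S_\ell>0\}$ differ with a probability that vanishes as $n\to\infty$ and then $\ell\to\infty$. The same holds for the second pattern. By Markov's inequality, it also holds conditionally on $G$, in probability. Lemma 2 identifies the limiting covariance matrix, and Theorem 1 follows. ∎

### E. Proof of Theorem 2

*1) Reduction of the range of $\eta$.* Let $D_v(\omega)$ indicate that changing position $v$ changes $F(\omega)$. By (3) and (7), $\Delta$ is increasing and concave, with $\Delta(0)=0$. Differentiating (7) and using the second form of the noise, we get
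$$\begin{aligned}\Delta'(\eta)&=\int_0^12\epsilon\tilde\epsilon\sum_v\mathbb E\bigl[D_v(\omega(\epsilon))D_v(\omega'(\epsilon))\bigr]\mathrm d\epsilon\\&=\int_0^12\epsilon\tilde\epsilon\sum_v\mathbb E\Bigl[\mathbb E[D_v(\omega(\epsilon))\mid\mathcal G_\epsilon]^2\Bigr]\mathrm d\epsilon.\end{aligned} \tag{15}$$
Since $F$ is monotone, $\sum_v\mathbb ED_v(\omega(\epsilon))$ is the density of $T$. Hence $\Delta'(0)\le1/2$ and $\Delta(\eta)\le\eta/2$.

It therefore suffices to prove
$$\Delta(\eta)\asymp\eta^{1/4}n^{-1/2}\quad\text{for }K_1n^{-2/3}\le\eta\le\eta_0,$$
with a large constant $K_1$ and a small constant $\eta_0$. Below this range, concavity gives $\Delta(\eta)\ge c\eta$. Above it, $\Delta(\eta_0)\le\Delta(\eta)\le\Delta(\eta_0)/\eta_0$.

*2) Prediction of the failure point.* We use Schedule B from now on. Let $\mathcal B$ be the event that the following conditions hold:

- $G$ has no nonempty stopping set smaller than $\gamma n$;
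- $\sum_j\sup_x|B_j(x)-\mathbb EB_j(x)|\le\xi n^{-2/5}$;
- $\log(T_{N+1}/T_N)\le n^{-4/5}$ for all $N\ge\gamma n$.

By Section III-C and the DKW inequality, $\mathbb P[\mathcal B]=1-O(1/n)$. Put $W:=-f'(\nu^*)\mathcal E(x^*)-M_{N^*}$, and let $h_0>0$ be a small constant.

**Lemma 3.** For $n^{-1/3}\le h\le h_0$, there is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ and the following property. Put $e(\nu):=Z\sqrt{h/n}\,(1+|\nu-\nu^*|/h)$. On $\mathcal B$, for every step $N=n\nu\ge\gamma n$,
$$\log T_N\le g(\nu)+W+e(\nu)-c\min\{r_1/\xi,h\}, \tag{16}$$
$$\log T_N\ge g(\nu)+W-e(\nu)\qquad\text{if }r_1=0. \tag{17}$$

*Proof.* Apply (10) at the scales $2^kh$, $k\ge0$, and note that $\sum_k2^{-k/2}<\infty$. We obtain $Z\ge1+\sqrt n|\mathcal E(x^*)|$ with bounded second moment such that, for all $N$ and $x$,
$$|M_N-M_{N^*}|\le e(\nu),\qquad|\mathcal E(x)-\mathcal E(x^*)|\le Z\sqrt{h/n}\,(1+|x-x^*|/h).$$

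Suppose that $u\in[\gamma/2,1]$ and $|B(x)-\xi u|\le2$. Then $\varphi(x)=u-\mathcal E(x)+O(1/n)$. On $\mathcal B$ this implies $|x-x^*|\le C(|u-\nu^*|+h)$. Since $\sqrt{h/n}\ge n^{-2/3}$, Taylor's formula gives
$$b\log x=f(u)-f'(u)\mathcal E(x)+O(n^{-4/5})=f(u)-f'(\nu^*)\mathcal E(x^*)+O(e(u)).$$

Take $u=\nu-\min\{r_1/\xi,h\}$, so that $e(u)\le2e(\nu)$. If $r_1\le\xi h$, we may take $x=X_N$ by (8). Otherwise there is a suitable $x\ge X_N$, because $B$ increases by jumps of size at most two. Insert the expansion into (9), use $f'\ge c$, and multiply $Z$ by a constant. This gives (16) and (17). ∎

Put $N_h:=\lceil n(\nu^*+h)\rceil$ and $N^\circ:=|H(T)|$. Step $N^\circ$ is the last channel step. Let $v^\circ$ be the node that it removes, so that $U_{v^\circ}=T$.

**Lemma 4.** (i) For $n^{-1/3}\le h\le h_0$, the variable $\hat T:=e^{g(\nu^*)-g(\nu^*+h)}T_{N_h}$ satisfies $\mathbb E|\hat T-T|\le C\sqrt{h/n}$.

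(ii) There is a constant $K$ such that the following holds with probability at least $0.9$ for large $n$. We have $|N^\circ/n-\nu^*|\le Kn^{-1/3}$, and $r_1\le Kn^{1/3}$ during the $\lceil n^{2/3}\rceil$ steps starting with step $N^\circ$.

*Proof.* We have $T_{N_h}=T_N$ for some channel step $N=n\nu\ge N_h$. Put $\delta:=\nu-\nu^*-h\ge0$. By (1), $g(\nu)\ge g(\nu^*+h)+c\delta^2$. Since $nh^3\ge1$,
$$c\delta^2-\frac{Z\delta}{\sqrt{nh}}\ge-\frac{CZ^2}{nh}\ge-CZ^2\sqrt{h/n}.$$
Apply (17) at $N$ and (16) at $N_h$. On $\mathcal B$, we get
$$|\log T_{N_h}-g(\nu^*+h)-W|\le CZ^2\sqrt{h/n}.$$

In the same way, apply (17) at $N^\circ$ and (16) at $N^*$, and use $T\le T_{N^*}$. This gives
$$|\log T-g(\nu^*)-W|\le CZ^2\sqrt{h/n}. \tag{18}$$
Both $T$ and $\hat T$ lie in $(0,1]$, so $|\hat T-T|\le\min\{1,|\log(\hat T/T)|\}$. This proves (i).

For (ii), take $h=n^{-1/3}$, so that $\sqrt{h/n}=h^2$. Restrict to $\mathcal B$ and to the event that $Z$ is at most a large constant. With $\delta:=|N^\circ/n-\nu^*|$, the comparison of $N^\circ$ with $N^*$ gives $c\delta^2\le C(h^2+h\delta)$. Thus $\delta\le Ch$.

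During the stated steps, $T_N=T$ and $|\nu-\nu^*|\le Ch$. Then (16) and (18) give $\min\{r_1/\xi,h\}\le Ch^2$. For large $n$, this means $r_1\le Cn^{1/3}$. ∎

*3) Proof for the upper bound.* Choose $h>0$ with $g(\nu^*+h)-g(\nu^*)=-\log(1-\eta)$. By (1), $h\asymp\sqrt\eta$. Also $\hat T=(1-\eta)T_{N_h}$.

Since $\epsilon/(1-\eta)\ge\epsilon^+$, the event $\{\hat T\le\epsilon\}$ belongs to $\mathcal G_\epsilon$. If two conditionally independent copies have different outcomes, one of them disagrees with this prediction. Hence
$$\Delta(\eta)\le2\int_0^1\mathbb P\bigl[\mathbf 1_{\{T\le\epsilon\}}\ne\mathbf 1_{\{\hat T\le\epsilon\}}\bigr]\mathrm d\epsilon=2\,\mathbb E|T-\hat T|\le C\sqrt{h/n}.$$

*4) Proof for the lower bound.* Keep the same $h$. We construct a small set, determined by $\mathcal G_\epsilon$, that has a good chance of containing $v^\circ$. Equation (15) turns this into a lower bound.

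Let $I:=[\epsilon^*/2,(1+\epsilon^*)/2]$. For a large constant $K$, the following statements hold together with probability at least $1/2$:

(a) $T\in I$ and $|\hat T-T|\le K\sqrt{h/n}$.

(b) The conclusion of Lemma 4(ii) holds.

(c) $|(b-1)r_2/(bN)-1|\le Kh$ at each step $N$ with $r_1=0$ and $|N/n-\nu^*|\le h$.

Statement (a) follows from (18) and Lemma 4(i). Statement (c) holds on $\mathcal B$. Indeed, (8) gives $X_N=x^*+O(h)$, and then
$$r_2/\xi=(d-1)(x^*)^2(\tilde x^*)^{d-2}+O(h)=\nu^*/(b-1)+O(h).$$

After fixing $K$, choose $K_1$ large and $\eta_0$ small, so that
$$h\ge2Kn^{-1/3},\qquad K\sqrt{h/n}<\eta(\epsilon^*/2)^2,\qquad Kh\le1/2.$$
Put $L:=\lfloor c_1/h\rfloor$, where $c_1\le1$ is a small constant chosen below. By reducing $\eta_0$ further, we have $L\asymp1/h$.

Regard each check node of degree two in $H(\epsilon^+)$ as a *link* between its two neighbors. For $\epsilon\in I$, let $\mathcal A_\epsilon$ be the event that $|\hat T-\epsilon|\le K\sqrt{h/n}$ and that $H(\epsilon^+)$ has $N\ge\gamma n$ nodes with $(b-1)r_2\le(1+Kh)bN$. On $\mathcal A_\epsilon$, define
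$$A_\epsilon:=\{v\in H(\epsilon^+):\text{some node is at distance exactly }L\text{ from }v\text{ along links}\}.$$
Otherwise put $A_\epsilon:=\emptyset$.

Since $K\sqrt{h/n}<\eta\epsilon^2$, the condition on $\hat T$ forces $T_{N_h}>\epsilon^+$. So $\mathcal A_\epsilon$ is known when Schedule B reaches $H(\epsilon^+)$, and $A_\epsilon$ is $\mathcal G_\epsilon$-measurable.

**Lemma 5.** We have $\int_I\mathbb E|A_\epsilon|\,\mathrm d\epsilon\le Cnh\sqrt{h/n}$ and $\mathbb P[T\in I,\ v^\circ\in A_T]\ge1/4$.

*Proof.* Condition on the process until it reaches $H(\epsilon^+)$, and suppose that $\mathcal A_\epsilon$ holds. The remaining sockets are matched uniformly. Explore the links from a fixed node, breadth first.

Until $hn$ nodes have been explored, each edge leads to a new link with probability at most $(1+Ch)/(b-1)$. The exploration is thus dominated by $b$ branching processes with offspring law $\mathrm{Bin}(b-1,(1+Ch)/(b-1))$.

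Since $b\ge3$, the probability $u_k$ that such a process reaches generation $k$ satisfies $u_{k+1}\le(1+Ch)u_k-cu_k^2$. Hence $u_k\le C/(k+1)$ for $k\le1/h$. The expected size of the first $L$ generations is at most $CL$. So the fixed node belongs to $A_\epsilon$ with probability at most
$$C/L+CL/(hn)\le Ch.$$
Since $\int_I\mathbb P[\mathcal A_\epsilon]\,\mathrm d\epsilon\le2K\sqrt{h/n}$, the first claim follows.

For the second claim, consider a node removed after $v^\circ$. It is removed through a check node of degree one. Its *parent* is the node whose removal reduced that check node to degree one. This defines a tree rooted at $v^\circ$, and the queue removes its generations in order.

The size of each generation after the root is at most the value of $r_1$ when that generation starts. Under (b), at least $n^{1/3}/K\ge L+1$ generations start within $\lceil n^{2/3}\rceil$ steps. Let $v$ be the first node of generation $L$. We show that the $L$ check nodes between $v^\circ$ and $v$ are likely to be links.

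Let the *record* consist of the numbers $T_N$ and, for every drawn socket, the degree of its check node just before the draw. If that degree is one, include the position of the check node in the queue. The record determines (a)–(c) and the tree, viewed as a tree on the steps.

Given the past, the law of the rest of the record depends only on the record so far. It does not depend on which check nodes of a given degree were hit. Consequently, given the whole record and all earlier draws, a check node of degree two that is hit is uniform among the current check nodes of degree two.

Fix a record that satisfies (a)–(c). During the steps in (b), there are at least $cn$ check nodes of degree two, by (c). At most $Chn$ of them have been touched since the start of step $N_h$. So, with conditional probability at least $1-ChL$, all $L$ check nodes between $v^\circ$ and $v$ already had degree two at the start of step $N_h$. Choose $c_1$ to make this probability at least $1/2$, and suppose that this event occurs.

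By (a), $N^\circ\le|H(T^+)|<N_h$. Hence these $L$ check nodes are links of $H(T^+)$, and $\mathcal A_T$ holds by (a)–(c).

Finally, there is no shorter path of links from $v^\circ$ to $v$. Since $H(T)$ is a stopping set, a link with one end in $H(T)$ has both ends there. A node joined to $v^\circ$ by $k$ links is therefore removed in generation at most $k$. Thus $v^\circ\in A_T$. ∎

Given $U_v=\epsilon$, we have $v=v^\circ$ if and only if $D_v(\omega(\epsilon))=1$, almost surely. Neither $D_v(\omega(\epsilon))$ nor $A_\epsilon$ changes when $U_v$ moves within $[0,\epsilon]$. We may therefore condition on $U_v\le\epsilon$ instead, and Lemma 5 gives
$$\frac14\le\int_I\frac1\epsilon\,\mathbb E\sum_{v\in A_\epsilon}D_v(\omega(\epsilon))\,\mathrm d\epsilon=\int_I\frac1\epsilon\,\mathbb E\sum_{v\in A_\epsilon}\mathbb E[D_v(\omega(\epsilon))\mid\mathcal G_\epsilon]\,\mathrm d\epsilon.$$
By the Cauchy–Schwarz inequality, (15) and Lemma 5,
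$$c\le\Delta'(\eta)\int_I\mathbb E|A_\epsilon|\,\mathrm d\epsilon\le C\,\Delta'(\eta)\,n^{1/2}h^{3/2}.$$
Concavity and $\eta\asymp h^2$ now give $\Delta(\eta)\ge\eta\Delta'(\eta)\ge c\sqrt{h/n}$. This proves Theorem 2. ∎

## IV. Relationship to Fourier Spectrum

In this section, we express Corollary 1 in terms of the Fourier coefficients of the failure indicator at $\epsilon^*$. Let
$$w_k(G):=\sum_{|S|>k}\hat F(S)^2 .$$
This is the part of the variance of $F$ that no polynomial of degree $k$ in the erasure indicators can explain.

**Corollary 2.** Fix $b,d\ge3$. For each fixed $k$, $w_k(G)$ converges in probability to a constant $w_k$ as $n\to\infty$. As $k\to\infty$,
$$w_k\sim\frac{\kappa}{2\,\Gamma(3/4)}\,k^{-1/4}.$$

*Proof.* By (7), $\sum_{k\ge0}w_k(G)(1-\eta)^k=\mathrm{NS}_G(\epsilon^*,\eta)/(2\eta)$. The coefficients lie in $[0,1/4]$, and the right side converges for each $\eta\in(0,1]$ by Corollary 1. Hence each coefficient converges, and
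$$\sum_{k\ge0}w_k(1-\eta)^k=\frac{\arccos\rho(\eta)}{2\pi\eta}\sim\frac\kappa2\,\eta^{-3/4}\qquad(\eta\to0).$$
The sequence $w_k$ is monotone, so the Tauberian theorem for power series [17, Sec. XIII.5] gives the claim. ∎

For the majority function, the corresponding tail has order $k^{-1/2}$ [14]. To approximate the failure indicator with mean square error $\delta$ in the limit of large $n$, a regular LDPC code needs degree of order $\delta^{-4}$, whereas majority needs degree of order $\delta^{-2}$.

## V. Conclusion and Future Work

For regular ensembles with $b,d\ge3$, we have obtained the limiting correlation of two decodings in closed form and shown that the noise sensitivity exponent is $1/4$. We have also determined the order of $\mathbb E|T-T'|$ at every noise level. It changes from $\eta$ to $\eta^{1/4}n^{-1/2}$ when about $n^{1/3}$ positions are redrawn.

Theorem 2 concerns the noise sensitivity integrated over the erasure probability. We have not proved a uniform estimate at a single erasure probability, or a limit law when $\eta$ has order $n^{-2/3}$. These two problems and the extension to irregular ensembles remain for future work.
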